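\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{proposition}[global]{Proposition}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\Lift}{\operatorname{Lift}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\gr}[2]{{}^{#1\!}/#2}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{On listing all systems of pseudo-intents\\ over finite residuated lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of graded attribute implications may be equivalent to many sets with saturated consequents and witnessed non-redundancy. In other words, it may have many systems of pseudo-intents. Over a finite residuated lattice, one such system is known to be computable in polynomial time. We ask whether all of them can be listed efficiently. For every finite residuated lattice and every hedge whose values are idempotent under multiplication, we describe all the systems and list them with polynomial delay from the given set of implications. On finite BL-chains, the condition on the hedge is also necessary unless $\mathrm{P}=\mathrm{NP}$. For every other hedge on such a chain, deciding whether there is a second system is NP-complete, and it stays NP-hard when a first system and a data table are both supplied. On the same chains, counting the systems is \#P-complete for every hedge except globalization.
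\end{abstract}

\section{Introduction}

This paper is concerned with the collection of all systems of pseudo-intents which describe the same dependencies between graded attributes. The dependencies are written as graded (or fuzzy) attribute implications, shortly FAIs. An example is
\[
  \{\gr{0.8}{\textit{cold}},\gr{0.6}{\textit{wet}}\}\Rightarrow
  \{\gr{0.9}{\textit{slippery}}\},
\]
where the numbers are lower bounds on truth degrees. What such a rule requires of an object which meets the antecedent only partly is controlled by a unary operation ${}^*$ on the degrees, called a hedge.

Ordinary attribute implications have one canonical base, the Guigues--Duquenne base~\cite{GD}. In the graded setting, its role is taken by bases given by systems of pseudo-intents~\cite{BCV,BV}. There may be several of them, with different antecedents and different sizes. Vychodil~\cite{Vy1} characterized these bases as those which have saturated consequents and \emph{witnessed non-redundancy}: each antecedent is a model of all the other formulas. This led him to fast procedures which turn a given set of FAIs into such a base~\cite{Vy1,Vy2}. In his experiments, the procedure of~\cite{Vy1} clearly outperforms the earlier graph-based method~\cite{BVgraph}.

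The two methods do not solve the same problem, however. The graph-based method finds all systems of pseudo-intents, whereas the fast procedures find one. A user who holds one base cannot tell from them whether there is an alternative. We therefore ask:
\begin{quote}
\emph{Given a set of FAIs, can all its systems of pseudo-intents be listed efficiently? Can one at least decide whether there is more than one?}
\end{quote}

The answer depends on the identity $a^*\otimes a^*=a^*$. We call a hedge \emph{contractive} if it satisfies this identity. Globalization is contractive, and so is every hedge on a G\"odel chain or a Heyting algebra. We prove the following.
\begin{itemize}
\item For a contractive hedge on any finite residuated lattice, the systems of a given set of FAIs correspond bijectively to sequences of choices in an explicit construction which has no dead ends. They can be listed with polynomial delay and in polynomial space (Theorems~\ref{th:step} and~\ref{th:delay}).
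\item For any non-contractive hedge on a finite BL-chain, deciding whether there is a second system is NP-complete. It remains NP-hard if the input includes one system and a data table of which it is a system of pseudo-intents (Theorem~\ref{th:hard}).
\item For any hedge on a finite BL-chain other than globalization, counting the systems is \#P-complete (Theorem~\ref{th:count}).
\end{itemize}
Finite BL-chains are the structures used in the experiments of~\cite{Vy1}, and for them the classification is complete. In particular, if the hedge is the identity and $\mathrm{P}\ne\mathrm{NP}$, then the G\"odel chains are the only finite BL-chains on which the systems can be listed efficiently.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:related} recalls systems of pseudo-intents and earlier work on them. The results are proved in Section~\ref{sec:results}, and Section~\ref{sec:comments} discusses their scope.

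\section{Preliminaries}\label{sec:prelim}

Throughout, $\mathbf{L}=\langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is a \emph{finite} residuated lattice with $0\ne1$. Thus $L$ is a lattice with bounds $0$ and $1$, $\langle L,\otimes,1\rangle$ is a commutative monoid, and $a\otimes b\le c$ is equivalent to $a\le b\rightarrow c$. We abbreviate $a\otimes b$ to $ab$. Multiplication distributes over $\vee$.

We use finite BL-chains only through their representation as ordinal sums~\cite{Haj}. Let $0=i_0<\dots<i_k=1$ be the idempotents of such a chain. Then $ab=a$ whenever $a\le i_j\le b$ for some $j$, and each interval $[i_{j-1},i_j]$ is isomorphic to a \L ukasiewicz chain $\{0,1,\dots,N\}$ with the product $\max(0,a+b-N)$. In a G\"odel chain, all elements are idempotent.

A \emph{hedge} is a map ${}^*\colon L\to L$ with $1^*=1$, $a^*\le a$, $(a\rightarrow b)^*\le a^*\rightarrow b^*$, and $a^{**}=a^*$. We put
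\[
  H=\{a^*;\ a\in L\}.
\]
The axioms imply that $H$ contains $0$ and $1$, that it is closed under $\otimes$ and $\vee$, and that $a^*$ is the greatest element of $H$ which is at most $a$. \emph{Globalization} is the hedge with $H=\{0,1\}$.

Let $Y$ be a finite non-empty set of attributes. Inclusion, union, and intersection of $\mathbf{L}$-sets $A,B\in L^Y$ are defined pointwise, and so are $cA$ and $c\rightarrow A$ for $c\in L$. In the notation $\{\gr{a}{y},\dots\}$, we omit attributes of degree $0$ and write $y$ for $\gr{1}{y}$. An FAI is an expression $A\Rightarrow B$ with $A,B\in L^Y$. Its degree of truth in $M\in L^Y$ is
\[
  \|A\Rightarrow B\|_M=S(A,M)^*\rightarrow S(B,M),
\]
where $S(A,M)=\bigwedge_{y\in Y}(A(y)\rightarrow M(y))$. We call $M$ a \emph{model} of a set $\Gamma$ of FAIs if all members of $\Gamma$ are true in $M$ to degree $1$. Sets with the same models are \emph{equivalent}.

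A \emph{plain rule} is a pair $(A,B)$ of $\mathbf{L}$-sets, and $M$ \emph{respects} it if $A\subseteq M$ implies $B\subseteq M$. The rule is \emph{trivial} if $B\subseteq A$. Since $S(A,M)^*$ is the greatest $c\in H$ with $cA\subseteq M$, we have
\begin{equation}\label{eq:plain}
  \|A\Rightarrow B\|_M=1\quad\text{iff}\quad
  M\text{ respects }(cA,cB)\text{ for all }c\in H.
\end{equation}
The least superset of an $\mathbf{L}$-set which respects given plain rules is obtained by applying the rules repeatedly, with at most $|L||Y|$ proper enlargements. In particular, the least model of $\Gamma$ containing $A$ can be computed in polynomial time. We denote it by $[A]$, as $\Gamma$ will always be clear. Every model of $\Gamma$ is a model of $A\Rightarrow[A]$, see~\cite[Proposition~1]{Vy1}. Applying this to the model $[M]$, we get for $c\in H$ that
\begin{equation}\label{eq:mult}
  cA\subseteq M\quad\text{implies}\quad c[A]\subseteq[M].
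\end{equation}

A listing algorithm must output each solution exactly once. It has \emph{polynomial delay} if the time before the first output, between consecutive outputs, and after the last output is polynomial in the size of the input. It is \emph{output-polynomial} if its total time is polynomial in the sizes of the input and the output~\cite{JYP}. Completeness for \#P refers to polynomial-time Turing reductions.

For an idempotent $c\in L$, let $U_c=\{A\in L^Y;\ cA=A\}$. This set is closed under unions. We need a version of the standard fact that closed sets can be listed with polynomial delay, cf.~\cite{Ga}.

\begin{lemma}\label{le:list}
Let $c$ be idempotent, $D\in U_c$, and $E\in L^Y$. Given plain rules with both sides in $U_c$, the sets $X\in U_c$ which respect them and satisfy $D\subseteq X\subseteq E$ can be listed with polynomial delay and in polynomial space.
\end{lemma}
\begin{proof}
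A set $X\in U_c$ is determined by the singletons $\{\gr{a}{y}\}\in U_c$ it includes. Accept or reject these singletons one by one. A partial decision extends to a solution iff the closure under the rules of $D$ together with the accepted singletons is included in $E$ and includes no rejected singleton. Backtracking with this test never enters a branch without a solution.
\end{proof}

\section{Systems of Pseudo-Intents: Overview and Related Work}\label{sec:related}

Fix a set $\Gamma$ of FAIs. For $c\in H$, we say that $M$ \emph{$c$-violates} $A$ if
\[
  cA\subseteq M\quad\text{and}\quad c[A]\nsubseteq M.
\]
We say that $M$ \emph{violates} $A$ if this happens for some $c\in H$. By~\eqref{eq:plain}, this means that $M$ is not a model of $A\Rightarrow[A]$.

A set $\mathcal{P}$ of non-models of $\Gamma$ is a \emph{system of pseudo-intents} of $\Gamma$, shortly a \emph{system}, if for every non-model $P$,
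\[
  P\in\mathcal{P}\quad\text{iff}\quad
  P\text{ violates no member of }\mathcal{P}\setminus\{P\}.
\]
We write $\Sigma_{\mathcal{P}}=\{P\Rightarrow[P];\ P\in\mathcal{P}\}$.

The notion was introduced in~\cite{BCV} for formal $\mathbf{L}$-contexts, that is, for finite tables whose rows are $\mathbf{L}$-sets in $Y$. The set $\Gamma$ is \emph{complete} in a context if, for each FAI, the infimum of its degrees of truth in the rows equals the infimum of its degrees of truth in the models of $\Gamma$. In that case $[A]$ is the intent generated by $A$, and the systems of $\Gamma$ are the systems of pseudo-intents of the context~\cite{BV}.

The first part of the next proposition restates Vychodil's characterization~\cite[Theorem~10]{Vy1}. The requirement that no member violates another is the witness condition.

\begin{proposition}\label{pr:wit}
A set $\mathcal{P}$ of non-models of $\Gamma$ is a system iff no member of $\mathcal{P}$ violates another and $\Sigma_{\mathcal{P}}$ is equivalent to $\Gamma$. This can be tested in polynomial time. No system properly includes another, and every system has at most $|\Gamma||L||Y|$ members.
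\end{proposition}
\begin{proof}
Every model of $\Gamma$ is a model of $\Sigma_{\mathcal{P}}$. Equivalence therefore means that every non-model violates a member of $\mathcal{P}$. Since every non-model violates itself, the characterization follows. Equivalence is tested by computing the least model of $\Sigma_{\mathcal{P}}$ above each antecedent of $\Gamma$.

A non-model outside a system violates one of its members, so it cannot belong to a larger system. Finally, each formula of $\Gamma$ is derived from $\Sigma_{\mathcal{P}}$ by at most $|L||Y|$ applications of plain rules. The members of $\mathcal{P}$ used in these derivations already form a system, which must be all of $\mathcal{P}$.
\end{proof}

For globalization, the system is unique~\cite{BCV,BV}. Konecny~\cite{Ko} has recently given a fast algorithm for this case. He also identifies the resulting base with an ordinary base relative to background implications in the sense of Stumme~\cite{St}.

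For general hedges, Belohlavek and Vychodil~\cite{BVgraph} find the systems among the maximal independent sets of a graph whose vertices are all the non-models. This is the only earlier method for obtaining all systems that we know of. The graph can have exponentially many vertices, and its maximal independent sets need not be systems. Vychodil~\cite{Vy2} proved that a system exists for every finite $\mathbf{L}$ and every hedge, and that one can be computed from $\Gamma$ in polynomial time. His procedure, like that of~\cite{Vy1}, leaves each $\Sigma_{\mathcal{P}}$ unchanged, so it does not lead from one system to another.

The known hardness results on pseudo-intents concern the members of the single system of an ordinary context. Counting them is \#P-hard~\cite{KO}, and Babin~\cite{Ba} has shown that they cannot be listed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. For this reason our algorithm, like those of~\cite{Vy1,Vy2}, starts from a set of FAIs. Our hardness results are of a different kind, since the problems we consider are trivial in the ordinary setting.

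Some of our tools are borrowed. Lemma~\ref{le:rem} is a form of Stumme's relative canonical base~\cite{St}, and the polynomial-time computation of a canonical base from another base goes back to Day~\cite{Day}. Listing solutions by extending the solutions of a growing subproblem is familiar from maximal independent sets~\cite{TIAS}. Encoding assignments by forbidding complementary literals is standard for Horn formulas, cf.~\cite{KSS}.

\section{Results}\label{sec:results}

We treat contractive hedges first and then show what happens without contractivity.

\begin{definition}
A hedge is \emph{contractive} if $cc=c$ for all $c\in H$.
\end{definition}

This should not be confused with the law $a^{**}=a^*$, which all hedges satisfy. Every finite $\mathbf{L}$ has a greatest contractive hedge. It sends $a$ to the greatest idempotent which is at most $a$, cf.\ the storage operators of~\cite{Mo}.

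\medskip
\emph{Up to and including Theorem~\ref{th:delay}, the hedge is assumed to be contractive, and the letters $c,c',d,e,g,h$ denote elements of $H$.}
\medskip

Under this assumption, $H$ is a distributive lattice whose meet is $\otimes$. Hence $c\le h$ implies $ch=c$ and $U_c\subseteq U_h$. By~\eqref{eq:mult}, we have $c[A]=cc[A]\subseteq c[cA]\subseteq c[A]$, and so
\begin{equation}\label{eq:local}
  c[A]=c[cA].
\end{equation}
Moreover, $cA\subseteq M$ iff $cA\subseteq cM$. It follows that \emph{whether $M$ $c$-violates $A$ depends only on $cM$ and $cA$}. We use this fact without further mention. It allows us to build a system in stages, going up through $H$.

\begin{definition}
An $\mathbf{L}$-set $A$ is \emph{$h$-closed} if $h[A]\subseteq A$, or equivalently $h[A]=hA$. A set $\mathcal{A}\subseteq L^Y$ is \emph{$h$-complete} if every $M\in L^Y$ which is not $h$-closed $c$-violates a member of $\mathcal{A}$ for some $c\le h$. An \emph{$h$-system} is an $h$-complete set $\mathcal{P}\subseteq U_h$ in which no member is $h$-closed and no member $c$-violates another for any $c\le h$.
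\end{definition}

Whether $A$ is $h$-closed depends only on $hA$. The only $0$-system is $\emptyset$, and the $1$-systems are the systems of $\Gamma$. Let $\mathcal{B}$ be the set of antecedents of $\Gamma$. By~\eqref{eq:plain}, $\mathcal{B}$ is $1$-complete.

\begin{lemma}\label{le:basic}
Let $g\le h$.
\begin{enumerate}
\item[(i)] An $\mathbf{L}$-set is $(c\vee c')$-closed iff it is $c$-closed and $c'$-closed. If $M$ $(c\vee c')$-violates $A$, then it $c$-violates or $c'$-violates $A$.
\item[(ii)] If $M$ $g$-violates $A$, then neither $M$ nor $A$ is $h$-closed.
\item[(iii)] Every $h$-complete set is $g$-complete.
\item[(iv)] If $\mathcal{P}$ is an $h$-system, then
\[
  \mathcal{P}|g=\{gP;\ P\in\mathcal{P}\text{ is not $g$-closed}\}
\]
is a $g$-system, and each of its members equals $gP$ for exactly one $P\in\mathcal{P}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $(c\vee c')[A]=c[A]\cup c'[A]$. In particular, $h$-closed sets are $g$-closed.

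For (ii), let $gA\subseteq M$. If $A$ is $g$-closed, then $g[A]=gA\subseteq M$. If $M$ is $g$-closed, then $g[A]=g[gA]\subseteq g[M]\subseteq M$.

For (iii), let $\mathcal{A}$ be $h$-complete and suppose that $M$ is not $g$-closed. Put $N=g\rightarrow M$. From $gN\subseteq M\subseteq N$ we get $gN=gM$. Thus $N$ is not $g$-closed, and hence not $h$-closed. So $N$ $c$-violates some $A\in\mathcal{A}$. By adjointness, $gcA\subseteq M$ and $gc[A]\nsubseteq M$. Therefore $M$ $gc$-violates $A$, where $gc\le g$.

In (iv), $\mathcal{P}|g$ is $g$-complete by (iii) and (ii), and the other conditions are inherited from $\mathcal{P}$. If $gP=gP'$ is not $g$-closed, then $P$ $g$-violates $P'$, which forces $P=P'$.
\end{proof}

By (ii) and (iii), an $\mathbf{L}$-set is $g$-closed iff it respects the plain rules
\begin{equation}\label{eq:closedrules}
  (cB,c[B])\qquad(B\in\mathcal{B},\ c\le g).
\end{equation}

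Our aim is to reverse the passage from $\mathcal{P}$ to $\mathcal{P}|g$. Fix $g<h$ with no element of $H$ strictly between them. The elements $c\le h$ with $c\nleq g$ are exactly those with $g\vee c=h$. They are closed under products, because $(g\vee c)(g\vee c')=g\vee cc'$. Let $e$ be the least of them, and put $d=ge$. Then $h=g\vee e$, and
\begin{equation}\label{eq:cover}
  c<e\text{ implies }c\le d,\qquad
  c\le h\text{ implies }c\le g\text{ or }c=cg\vee e.
\end{equation}
If $H$ is a chain, then simply $e=h$ and $d=g$.

Every $P\in U_h$ equals $gP\cup eP$. Conversely, let $Z\in U_g$ and $X\in U_e$ satisfy $dZ=dX$. Then $gX=dX\subseteq Z$ and $eZ=dZ\subseteq X$, and therefore
\begin{equation}\label{eq:glue}
  Z\cup X\in U_h,\qquad g(Z\cup X)=Z,\qquad e(Z\cup X)=X.
\end{equation}
Extending a member of a $g$-system thus amounts to choosing its $e$-multiple.

\begin{definition}
For $D\in U_d$, let $\Lift(D)$ consist of all $X\in U_e$ such that $dX=D$ and $X$ $e$-violates no $W\in L^Y$ with $d[W]\subseteq D$.
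\end{definition}

Part (i) of the next lemma is the central point of the construction. It says that membership in $\Lift(D)$ can be checked either against the input $\Gamma$ or against the system being built, with the same result.

\begin{lemma}\label{le:lift}
Let $D\in U_d$.
\begin{enumerate}
\item[(i)] Let $\mathcal{A}$ be $e$-complete, $X\in U_e$, and $dX=D$. If $X$ $e$-violates no $A\in\mathcal{A}$ with $d[A]\subseteq D$, then $X\in\Lift(D)$.
\item[(ii)] If $D$ is $d$-closed, then $\Lift(D)$ consists of the $e$-closed $X\in U_e$ with $dX=D$.
\item[(iii)] $\Lift(D)$ is non-empty and can be listed with polynomial delay and in polynomial space.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $eW\subseteq X$ and $d[W]\subseteq D$. We show that $N=X\cap[W]$ is $e$-closed. Take $A\in\mathcal{A}$ and $c\le e$ with $cA\subseteq N$. By~\eqref{eq:mult}, $c[A]\subseteq[W]$. If $c<e$, then $c\le d$, and
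\[
  c[A]=dc[A]\subseteq d[W]\subseteq D\subseteq X.
\]
If $c=e$, then $d[A]=de[A]\subseteq d[W]\subseteq D$, and the assumption on $X$ gives $e[A]\subseteq X$. In both cases $c[A]\subseteq N$. Since $\mathcal{A}$ is $e$-complete, $N$ is $e$-closed. From $eW\subseteq N$ we now obtain $e[W]=e[eW]\subseteq e[N]\subseteq X$.

(ii) If $dX=D$ and $D$ is $d$-closed, then $d[X]=d[D]=D$. Taking $W=X$ shows that members of $\Lift(D)$ are $e$-closed. The converse follows from Lemma~\ref{le:basic}\,(ii).

(iii) Apply (i) to $\mathcal{B}$. It shows that $\Lift(D)$ consists of the $X\in U_e$ with $D\subseteq X\subseteq d\rightarrow D$ which respect $(eB,e[B])$ for all $B\in\mathcal{B}$ with $d[B]\subseteq D$. The right-hand sides of these rules are included in $d\rightarrow D$. Hence the closure of $D$ under them belongs to $\Lift(D)$. The listing is provided by Lemma~\ref{le:list}.
\end{proof}

Once some members have been extended, the next lemma determines what is still missing for $e$-completeness.

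\begin{lemma}\label{le:rem}
Let $\mathcal{X}\subseteq U_e$. Call $X\in U_e$ \emph{open} if it is $d$-closed, is not $e$-closed, and $e$-violates no member of $\mathcal{X}$. There is a unique set $\Rem(\mathcal{X})$ of open sets such that no member $e$-violates another and every open set $e$-violates some member. It has at most $|\Gamma|$ members and can be computed in polynomial time.
\end{lemma}
\begin{proof}
Each open set $e$-violates itself. If $X$ $e$-violates $R\in U_e$, then $R\subseteq X$. So the requirements on $\mathcal{R}=\Rem(\mathcal{X})$ say that an open set $X$ belongs to $\mathcal{R}$ iff it $e$-violates no $R\in\mathcal{R}$ with $R\subsetneq X$. This recursion along inclusion has exactly one solution.

We find the members of $\mathcal{R}$ one at a time. Suppose that $\mathcal{R}'\subseteq\mathcal{R}$ has been found. Let $\mathcal{G}$ consist of the $d$-closed sets in $U_e$ which $e$-violate no member of $\mathcal{X}\cup\mathcal{R}'$. Within $U_e$, this family is described by the rules~\eqref{eq:closedrules} for $d$ and the rules $(X,e[X])$ for $X\in\mathcal{X}\cup\mathcal{R}'$. For each $B\in\mathcal{B}$ we can therefore compute the least member $B'$ of $\mathcal{G}$ which includes $eB$.

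Every open $X\in\mathcal{G}$ $c$-violates some $B\in\mathcal{B}$ with $c\le e$. As $X$ is $d$-closed, \eqref{eq:cover} gives $c=e$. Then $B'\subseteq X$ also $e$-violates $B$, so $B'$ is open.

All members of $\mathcal{R}\setminus\mathcal{R}'$ are open and lie in $\mathcal{G}$. Hence, if no $B'$ is open, then $\mathcal{R}'=\mathcal{R}$. Otherwise, take $R=B'$ minimal among the open sets of this form. It is minimal among all open members of $\mathcal{G}$. So it properly includes no member of $\mathcal{R}\setminus\mathcal{R}'$, and it $e$-violates no member of $\mathcal{R}'$. Thus $R\in\mathcal{R}\setminus\mathcal{R}'$, and we add it to $\mathcal{R}'$.

In all later rounds, the set $B'$ for this $B$ includes $R$, and hence $e[R]\supseteq e[B]$. Since $e[B]$ is $e$-closed, it always belongs to $\mathcal{G}$. So $B'=e[B]$ from then on, and this set is not open. There are therefore at most $|\mathcal{B}|$ rounds.
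\end{proof}

\begin{theorem}\label{th:step}
Let ${}^*$ be contractive, let $g,h,e,d$ be as above, and let $\mathcal{Q}$ be a $g$-system. Let $\mathcal{Q}_0$ be the set of its $d$-closed members, taken in a fixed order, and let $\mathcal{Q}_1=\mathcal{Q}\setminus\mathcal{Q}_0$. Consider the following choices.
\begin{enumerate}
\item For each $Q\in\mathcal{Q}_1$, choose $X_Q\in\Lift(dQ)$. Put $\mathcal{X}=\{X_Q;\ Q\in\mathcal{Q}_1\}$ and $\mathcal{R}=\Rem(\mathcal{X})$.
\item For each $Q\in\mathcal{Q}_0$ in turn, choose as $X_Q$ either a member of $\Lift(dQ)$, or a member $R\in\mathcal{R}$ with $dR=dQ$ which has not been chosen before. Let $\mathcal{R}_0$ be the set of members of $\mathcal{R}$ which are left over.
\item For each $R\in\mathcal{R}_0$, choose a $g$-closed $Z_R\in U_g$ with $dZ_R=dR$.
\end{enumerate}
The map which sends a sequence of choices to
\[
  \mathcal{P}=\{Q\cup X_Q;\ Q\in\mathcal{Q}\}\cup\{Z_R\cup R;\ R\in\mathcal{R}_0\}
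\]
is a bijection onto the set of $h$-systems $\mathcal{P}$ with $\mathcal{P}|g=\mathcal{Q}$.
\end{theorem}
\begin{proof}
Let $\mathcal{P}$ result from a sequence of choices. By~\eqref{eq:glue}, $\mathcal{P}\subseteq U_h$, and the two displayed parts of each member are its $g$-multiple and its $e$-multiple. The members $Q\cup X_Q$ are not $g$-closed. The members $Z_R\cup R$ are $g$-closed but not $e$-closed. Hence no member is $h$-closed, $\mathcal{P}|g=\mathcal{Q}$, and the choices can be read off from $\mathcal{P}$.

Next, take distinct $P,P'\in\mathcal{P}$. For $c\le g$, $P$ does not $c$-violate $P'$. Indeed, either one of them is $g$-closed, or $gP$ and $gP'$ are distinct members of $\mathcal{Q}$. By~\eqref{eq:cover} and Lemma~\ref{le:basic}\,(i), it remains to exclude $c=e$.

Suppose that $P$ $e$-violates $P'$. Then neither is $e$-closed, so Lemma~\ref{le:lift}\,(ii) gives $eP,eP'\in\mathcal{X}\cup\mathcal{R}$. The case $eP\in\mathcal{R}$ contradicts the definition of $\mathcal{R}$, because each member of $\mathcal{R}$ is used only once. So $P=Q\cup X_Q$ with $Q\in\mathcal{Q}_1$. We have $dP'\subseteq eP'\subseteq P$, and we already know that $P$ does not $d$-violate $P'$. Hence $d[P']\subseteq dP=dQ$. As $X_Q\in\Lift(dQ)$, it does not $e$-violate $P'$, a contradiction.

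To check $h$-completeness, suppose that $M$ is not $h$-closed. If $M$ is not $g$-closed, use the $g$-completeness of $\mathcal{Q}$. Otherwise $eM$ is $d$-closed and not $e$-closed. It either $e$-violates a member of $\mathcal{X}$, or it is open and $e$-violates a member of $\mathcal{R}$. Each member of $\mathcal{X}\cup\mathcal{R}$ is $eP$ for some $P\in\mathcal{P}$, so $M$ $e$-violates a member of $\mathcal{P}$. Thus $\mathcal{P}$ is an $h$-system.

Conversely, let $\mathcal{P}$ be an $h$-system with $\mathcal{P}|g=\mathcal{Q}$. It is $e$-complete by Lemma~\ref{le:basic}\,(iii). For $Q\in\mathcal{Q}$, let $P_Q$ be its unique member with $gP_Q=Q$, and put $X_Q=eP_Q$. The members of $\mathcal{P}$ which are not $d$-closed are exactly the $P_Q$ with $Q\in\mathcal{Q}_1$. For such $Q$, the set $X_Q$ $e$-violates no member of $\mathcal{P}$ other than $P_Q$, and $d[P_Q]\nsubseteq dQ$. Lemma~\ref{le:lift}\,(i) with $\mathcal{A}=\mathcal{P}$ gives $X_Q\in\Lift(dQ)$. These are the choices in Step~1, and they determine $\mathcal{X}$ and $\mathcal{R}$.

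We claim that
\begin{equation}\label{eq:R}
  \mathcal{R}=\{eP;\ P\in\mathcal{P}\text{ is $d$-closed and not $e$-closed}\}.
\end{equation}
No member of $\mathcal{P}$ $e$-violates another. So the sets on the right are open, each comes from exactly one $P$, and none $e$-violates another. Any open set $c$-violates some $P\in\mathcal{P}$ with $c\le e$, and $c=e$ because open sets are $d$-closed. This $P$ is not $e$-closed. It is $d$-closed, since $eP\notin\mathcal{X}$. Now~\eqref{eq:R} follows from the uniqueness in Lemma~\ref{le:rem}.

For $Q\in\mathcal{Q}_0$, the set $X_Q$ is therefore either in $\mathcal{R}$, or $e$-closed and hence in $\Lift(dQ)$. No member of $\mathcal{R}$ occurs twice, so we have the choices in Step~2. The other members of $\mathcal{P}$ are $g$-closed, hence $d$-closed and not $e$-closed. By~\eqref{eq:R}, their $e$-multiples are exactly the members of $\mathcal{R}_0$, and their $g$-multiples are the choices in Step~3.
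\end{proof}

\begin{theorem}\label{th:delay}
Let $\mathbf{L}$ be a finite residuated lattice with a contractive hedge. All systems of pseudo-intents of a given set $\Gamma$ of FAIs can be listed with delay and space polynomial in $|\Gamma|$, $|Y|$, and $|L|$. In particular, uniqueness of the system is decidable in polynomial time.
\end{theorem}
\begin{proof}
Fix a maximal chain $0=h_0<\dots<h_k=1$ in $H$. Start with the empty $0$-system and apply Theorem~\ref{th:step} $k$ times. By that theorem and Lemma~\ref{le:basic}\,(iv), the complete sequences of choices correspond bijectively to the systems of $\Gamma$. Each application adds at most $|\Gamma|$ members. So a sequence consists of at most $k^2|\Gamma|$ choices, where $k<|L|$.

Every choice has at least one option, and its options can be listed with polynomial delay and in polynomial space. For Steps~1 and~2, this follows from Lemma~\ref{le:lift}\,(iii) and Lemma~\ref{le:rem}. In Step~3, the options are the $Z\in U_g$ with $dR\subseteq Z\subseteq d\rightarrow dR$ which respect~\eqref{eq:closedrules}, so Lemma~\ref{le:list} applies. One option is $g[dR]$. Indeed, it is $g$-closed by~\eqref{eq:local}, and $dg[dR]=d[R]=dR$ because $R$ is $d$-closed.

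The choices thus form a tree of polynomial depth in which every leaf is a system. A depth-first traversal has the required delay and space.
\end{proof}

\begin{example}\label{ex:goedel}
Take the three-element G\"odel chain with the identity hedge, and the following set from~\cite[Example~4]{Vy1}:
\[
  \Gamma=\bigl\{\{\gr{0.5}{p}\}\Rightarrow\{\gr{0.5}{p},\gr{0.5}{q},r\},\
  \{p\}\Rightarrow\{p,q,r\}\bigr\}.
\]
The only $0.5$-system is $\{\{\gr{0.5}{p}\}\}$. At the next stage, $d=g=0.5$ and $e=h=1$, and $\Lift(\{\gr{0.5}{p}\})$ consists of $\{\gr{0.5}{p}\}$ and $\{p\}$. Adding $\Rem$ in each case, we see that $\Gamma$ has exactly two systems:
\[
  \bigl\{\{\gr{0.5}{p}\},\ \{p,\gr{0.5}{q},r\}\bigr\}
  \quad\text{and}\quad
  \bigl\{\{p\},\ \{\gr{0.5}{p},\gr{0.5}{q},\gr{0.5}{r}\}\bigr\}.
\]
The transformation of~\cite{Vy1} fails on this input. It returns the second member of one system together with the second member of the other.
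\end{example}

\begin{example}\label{ex:luk}
Without contractivity, there is a further source of systems. Take the three-element \L ukasiewicz chain with the identity hedge, and let $\Gamma$ consist of $\{p,\gr{0.5}{q}\}\Rightarrow\{p,q\}$. Its $0.5$-multiple leads from $\{\gr{0.5}{p}\}$ to $\{\gr{0.5}{p},\gr{0.5}{q}\}$. So the formula supplies a part of its own antecedent, and both $\{\{p,\gr{0.5}{q}\}\}$ and $\{\{p\}\}$ are systems.
\end{example}

We now show that the effect in Example~\ref{ex:luk} is hard to detect. We construct a base in which one antecedent can be shortened exactly when a given Boolean formula is satisfiable, and nothing else can be changed.

\medskip
\emph{Up to and including Theorem~\ref{th:hard}, $\mathbf{L}$ is a fixed finite BL-chain with a fixed non-contractive hedge.}
\medskip

Let $\kappa$ be the greatest non-idempotent element of $H$, and let $f$ be the next element of $H$ above it. All $c\in H$ with $c\ge f$ are idempotent. Identify the \L ukasiewicz interval containing $\kappa$ with $\{0,\dots,N\}$, so that $\kappa$ corresponds to $N-s$ with $0<s<N$. Let $u$, $v$, $w$ be the degrees corresponding to $0$, $1$, $s+1$. Then $u<v<w\le f$, and $v$ is the successor of $u$ in $L$. Put $\hat w=w$ if $w<f$, and $\hat w=1$ if $w=f$. For $c\in H$, the ordinal sum representation gives
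\begin{equation}\label{eq:arith}
\begin{aligned}
  &ca=\min(c,a)\text{ for all }a\in L &&\text{if }c\ge f,\\
  &cu=cv=u\text{ and }cw=c\hat w=v &&\text{if }c=\kappa,\\
  &cu=cv=cw=c\hat w &&\text{if }c<\kappa.
\end{aligned}
\end{equation}
The degrees $u$ and $v$ will represent ``false'' and ``true''.

Let $\varphi$ be a CNF formula in variables $x_1,\dots,x_n$, where $n\ge1$, with clauses $C_1,\dots,C_m$ of at most three literals each. We assume that each $\{x_i,\bar x_i\}$ is among the clauses. Adding these clauses does not change the satisfying assignments. Take new symbols $z$ and $t_1,\dots,t_m$, and put $T=\{t_1,\dots,t_m\}$. Let $\mathcal{F}$ consist of all pairs $\{x_i,\bar x_i\}$ and all singletons $\{t_j\}$. For each $F\in\mathcal{F}$ take a new symbol $p_F$, called a \emph{guard}. The set $G$ of guards has at least two elements. The set of attributes is
\[
  Y=\{x_1,\bar x_1,\dots,x_n,\bar x_n\}\cup T\cup G\cup\{z\}.
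\]

Let $\cl$ be the ordinary closure operator on subsets of $Y$ given by these implications:
\begin{enumerate}
\item[(a)] $W_F=(G\setminus\{p_F\})\cup F$ implies $\{z\}$, for each $F\in\mathcal{F}$;
\item[(b)] $W_\ell=G\cup\{z,\ell\}$ implies $\{t_j;\ \ell\in C_j\}$, for each literal $\ell$;
\item[(c)] $W_0=G\cup\{z\}\cup T$ implies $Y$;
\item[(d)] $G$ implies $\{z\}$.
\end{enumerate}
Note that $\cl$ never adds a guard. Let $\mathcal{W}$ be the set of premises in (a), (b), and (c). None of them is $\cl$-closed.

We use the following $\mathbf{L}$-sets. For $X\subseteq Y$, the set $\code{X}$ has degree $v$ on $X$ and $u$ elsewhere. For $G\subseteq X\subseteq Y$, the set $P_X$ has degree $\hat w$ on $G$ and agrees with $\code{X}$ elsewhere. For $p\in G$, the set $D_p$ has degree $w$ at $p$ and $u$ elsewhere. In the other direction, put $M^\flat=\{y\in Y;\ M(y)\ge v\}$ for $M\in L^Y$.

Let $\Gamma_\varphi$ consist of the formulas
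\begin{align}
  \code{W}&\Rightarrow\code{\cl(W)} &&\text{for }W\in\mathcal{W},\label{eq:g1}\\
  D_p&\Rightarrow D_p\cup\{\gr{\hat w}{p}\} &&\text{for }p\in G,\text{ only if }\hat w\ne w,\label{eq:g2}\\
  P_Y&\Rightarrow P_Y\cup\{\gr{w}{z}\}.\label{eq:g3}
\end{align}
Let $\mathcal{N}$ be the set of antecedents in~\eqref{eq:g1} and~\eqref{eq:g2}. Implication (d) has no formula of its own. It will arise as the $\kappa$-multiple of~\eqref{eq:g3}. We call $A\in L^Y$ \emph{heavy} if $A\supseteq\code{\emptyset}$, $\cl(A^\flat)=Y$, and $A(p)\ge w$ for all $p\in G$.

\begin{lemma}\label{le:models}
Every $M\nsupseteq\code{\emptyset}$ is a model of $\Gamma_\varphi$. A set $M\supseteq\code{\emptyset}$ is a model iff
\begin{enumerate}
\item[(M1)] $M^\flat$ is $\cl$-closed,
\item[(M2)] $M(p)\ge w$ implies $M(p)\ge\hat w$ for each $p\in G$, and
\item[(M3)] $M(z)\ge w$ if $M$ is heavy.
\end{enumerate}
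For $A\supseteq\code{\emptyset}$, the set $[A]$ is obtained by raising the degrees on $\cl(A^\flat)$ to at least $v$, raising each guard of degree at least $w$ to at least $\hat w$, and, if $A$ is heavy, raising $z$ to at least $w$.
\end{lemma}
\begin{proof}
We go through the plain rules in~\eqref{eq:plain}, using~\eqref{eq:arith}. For $c<f$ they are all trivial, except that the $\kappa$-multiple of~\eqref{eq:g3} is $(\code{G},\code{G\cup\{z\}})$. For $c\ge f$, multiplication by $c$ does not change~\eqref{eq:g1}. Together these rules express (M1).

For $c\ge f$, the multiples of~\eqref{eq:g2} all have the left-hand side $D_p$. The strongest has $c=1$ and expresses (M2). The multiples of~\eqref{eq:g3} all add $\{\gr{w}{z}\}$. The strongest has $c=f$, and its left-hand side has degree $w$ on $G$ and $v$ elsewhere. In the presence of (M1), it expresses (M3).

All these non-trivial rules have left-hand sides which include $\code{\emptyset}$. This proves the description of the models. The stated changes to $A$ are forced by (M1)--(M3), and their result satisfies (M1)--(M3).
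\end{proof}

In particular, $\Gamma_\varphi=\Sigma_{\mathcal{N}\cup\{P_Y\}}$.

\begin{lemma}\label{le:viol}
The following hold for $\Gamma_\varphi$.
\begin{enumerate}
\item[(i)] If $M$ $c$-violates $A$ with $c<f$, then $A$ is heavy, $G\subseteq M^\flat$, and $z\notin M^\flat$.
\item[(ii)] A set $M\in\mathcal{N}\cup\{P_Y\}$ violates $A$ iff $A\subseteq M$ and $[A]\nsubseteq M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By~\eqref{eq:arith}, multiplication by $c<f$ cancels the first two changes in Lemma~\ref{le:models}. It cancels the third as well unless $c=\kappa$. So $A$ is heavy, $c=\kappa$, and $M(z)<\kappa w=v$. Since $\kappa A\subseteq M$, every guard has degree at least $\kappa w=v$ in $M$.

(ii) The condition is sufficient, with $c=1$. Conversely, let $M$ $c$-violate $A$. Then $[A]\nsubseteq M$. None of the sets $M$ in question has both $G\subseteq M^\flat$ and $z\notin M^\flat$, so $c\ge f$ by (i). If $M$ is $\code{W}$ or $P_Y$, then each of its degrees is less than $f$ or equal to $1$. Hence $\min(c,A(y))\le M(y)$ implies $A(y)\le M(y)$.

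If $M=D_p\in\mathcal{N}$, then $w=f<1$. The case $c=f$ is impossible, since~\eqref{eq:mult} would give $f[A]=ff[A]\subseteq f[D_p]=D_p$. So $c$ exceeds all degrees in $D_p$, and again $A\subseteq M$.
\end{proof}

We identify an assignment with the set of literals which it makes true.

\begin{lemma}\label{le:systems}
The systems of $\Gamma_\varphi$ are exactly the sets $\mathcal{N}\cup\{P_X\}$, where $X=Y$ or $X=G\cup\alpha$ for a satisfying assignment $\alpha$ of $\varphi$.
\end{lemma}
\begin{proof}
Let $X$ be as stated. Then $\cl(X)=Y$, so $P_X$ is a heavy non-model with $[P_X]=[P_Y]$. Since $P_X\subseteq P_Y$, the formula $P_X\Rightarrow[P_X]$ entails~\eqref{eq:g3}. Hence $\Sigma_{\mathcal{N}\cup\{P_X\}}$ is equivalent to $\Gamma_\varphi$.

We check the witness condition. The only inclusions $A\subsetneq M$ with $M\in\mathcal{N}$ and $A\in\mathcal{N}\cup\{P_X\}$ are $\code{W_F}\subsetneq\code{W_0}$ for $F=\{t_j\}$. In this case $\cl(W_F)=W_F\cup\{z\}\subseteq W_0$. By Lemma~\ref{le:viol}\,(ii), a member of $\mathcal{N}$ violates no other member of $\mathcal{N}\cup\{P_X\}$.

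Suppose that $P_X$ $c$-violates some $A\in\mathcal{N}$. As $A$ is not heavy, $c\ge f$, and so $cA=A$. Thus $A\subseteq P_X$ and $[A]\nsubseteq P_X$. This is impossible for $A=D_p$, since $P_X(p)=\hat w$. It is also impossible for $A=\code{W}$, since either $X=Y$ or $X$ includes no member of $\mathcal{W}$. By Proposition~\ref{pr:wit}, $\mathcal{N}\cup\{P_X\}$ is a system.

Conversely, let $\mathcal{P}$ be any system. By Lemma~\ref{le:viol}\,(ii), for each $M\in\mathcal{N}\cup\{P_Y\}$ there is $A_M\in\mathcal{P}$ with
\[
  \code{\emptyset}\subseteq A_M\subseteq M\quad\text{and}\quad[A_M]\nsubseteq M.
\]
We determine these sets in turn.

\emph{Case $M=D_p\in\mathcal{N}$.} Every proper subset of $D_p$ is a model, so $A_M=D_p$.

\emph{Case $M=P_Y$.} By Lemma~\ref{le:models}, $[A_M]\nsubseteq P_Y$ forces $A_M$ to be heavy. Its guards have degrees between $w$ and $\hat w$. If $\hat w\ne w$, then $A_M$ does not violate the members $D_p$ of $\mathcal{P}$, so these degrees equal $\hat w$. The other degrees are $u$ or $v$. Thus $A_M=P_X$ for some $X\supseteq G$ with $\cl(X)=Y$.

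\emph{Case $M=\code{W}$.} Here $A_M=\code{W'}$ with $W'\subseteq W$ and $\cl(W')\nsubseteq W$. If $W=W_F$, then all proper subsets of $W$ are $\cl$-closed, so $W'=W$. Let $W$ be $W_\ell$ or $W_0$. As $z\in W$, the computation of $\cl(W')$ must use (b) or (c). Since no guard is ever added, $G\subseteq W'$. If $z\notin W'$, then $\code{W'}$ $\kappa$-violates the member $P_X$ of $\mathcal{P}$ found above, because
\[
  \kappa P_X=\code{G}\quad\text{and}\quad\kappa[P_X]=\code{G\cup\{z\}}.
\]
This is excluded, as $\code{W'}\ne P_X$. Hence $G\cup\{z\}\subseteq W'$. Every proper subset of $W$ which includes $G\cup\{z\}$ is $\cl$-closed, so again $W'=W$.

We have shown that $\mathcal{N}\cup\{P_X\}\subseteq\mathcal{P}$. Since $P_X$ violates no $\code{W}$ with $W\in\mathcal{W}$, the set $X$ is closed under (a), (b), and (c). If $z\in X$, then $X$ is also closed under (d), and $X=\cl(X)=Y$.

If $z\notin X$, then (a) shows that $X$ includes no member of $\mathcal{F}$. So $\alpha=X\setminus G$ is a set of literals without a complementary pair. If $\alpha$ missed a clause, then $X\cup\{z\}\cup\{t_j;\ \alpha\cap C_j\ne\emptyset\}$ would be a $\cl$-closed proper subset of $Y$, contrary to $\cl(X)=Y$. So $\alpha$ meets all clauses, including each $\{x_i,\bar x_i\}$, and is a satisfying assignment.

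In both cases $\mathcal{N}\cup\{P_X\}$ is a system by the first part of the proof. Hence it equals $\mathcal{P}$.
\end{proof}

We used a separate guard for each $F\in\mathcal{F}$ in order to make $\Gamma_\varphi$ a base of a small table.

\begin{lemma}\label{le:context}
$\Gamma_\varphi$ is complete in the context whose rows are the models of $\Gamma_\varphi$ with at most eight attributes of degree less than $1$.
\end{lemma}
\begin{proof}
If $M=\bigcap_i N_i$, then $S(A,M)^*\le S(A,N_i)^*$ and $S(B,M)=\bigwedge_iS(B,N_i)$. Hence $\|A\Rightarrow B\|_M\ge\bigwedge_i\|A\Rightarrow B\|_{N_i}$. As the rows are models, it suffices to show that every model $M$ is an intersection of rows.

Given $y\in Y$, we find $Z\subseteq Y$ with $y\in Z$ and $|Z|\le8$ such that the set $N$ which agrees with $M$ on $Z$ and has degree $1$ elsewhere is a model. Then $N$ is a row, $N\supseteq M$, and $N(y)=M(y)$.

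If $M(y')<u$ for some $y'$, take $Z=\{y,y'\}$. Otherwise $M$ satisfies (M1)--(M3), and $N$ satisfies (M2) for every $Z$. There are four cases. In the first three, $N^\flat$ will be a $\cl$-closed proper subset of $Y$, which gives (M1) and (M3).
\begin{itemize}
\item Two guards $p,p'$ lie outside $M^\flat$. Take $Z=\{y,p,p'\}$. Then $N^\flat$ includes no premise of (a)--(d).
\item Exactly one guard $p_F$ lies outside $M^\flat$. Take $Z=\{y,p_F\}\cup F$. The only premise which $N^\flat$ can include is $W_F$. If it does, then $W_F\subseteq M^\flat$, and so $z\in M^\flat\subseteq N^\flat$.
\item $G\subseteq M^\flat\ne Y$. Then $z\in M^\flat$ and some $t_j$ lies outside $M^\flat$. Let $Z$ consist of $y$, $t_j$, and the literals of $C_k$ for each $t_k\in\{y,t_j\}$. If $t_k\notin N^\flat$, then $C_k\subseteq Z$, and $C_k\cap M^\flat=\emptyset$ by (b). So $C_k\cap N^\flat=\emptyset$. Together with $z\in N^\flat$ and $t_j\notin N^\flat$, this shows that $N^\flat$ is $\cl$-closed.
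\item $M^\flat=Y$. Then $N^\flat=Y$. If some guard $p$ has $M(p)<w$, take $Z=\{y,p\}$, so that $N$ is not heavy. Otherwise take $Z=\{y\}$, and note that $N(z)\ge M(z)\ge w$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{th:hard}
Fix a finite BL-chain with a non-contractive hedge. Deciding whether a given set $\Gamma$ of FAIs has more than one system of pseudo-intents is NP-complete. The problem remains NP-hard when $\Gamma=\Sigma_{\mathcal{P}}$ for a system $\mathcal{P}$ and the input also contains a context in which $\Gamma$ is complete. Even for such inputs, there is no output-polynomial algorithm listing all systems unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Membership in NP follows from Proposition~\ref{pr:wit}. Since $\mathbf{L}$ is fixed, both $\Gamma_\varphi=\Sigma_{\mathcal{N}\cup\{P_Y\}}$ and the context of Lemma~\ref{le:context} can be computed from $\varphi$ in polynomial time. By Lemma~\ref{le:systems}, $\mathcal{N}\cup\{P_Y\}$ is a system, and there is another one iff $\varphi$ is satisfiable.

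Given an output-polynomial algorithm, run it for the polynomial time it is allowed when the output is the single system $\mathcal{N}\cup\{P_Y\}$. It stops within this time with that output iff $\varphi$ is unsatisfiable.
\end{proof}

On finite BL-chains, counting is hard even in the cases where listing is easy, apart from globalization.

\begin{theorem}\label{th:count}
Fix a finite BL-chain with a hedge other than globalization. Counting the systems of pseudo-intents of a given set of FAIs is \#P-complete.
\end{theorem}
\begin{proof}
Membership in \#P follows from Proposition~\ref{pr:wit}. If the hedge is not contractive, then Lemma~\ref{le:systems} shows that the number of systems of $\Gamma_\varphi$ is one more than the number of satisfying assignments of $\varphi$. Computing the latter is \#P-complete~\cite{Va}.

Let the hedge be contractive. We reduce from counting the antichains, or equivalently the down-sets, of a finite non-empty poset $\langle V,\prec\rangle$. This problem is \#P-complete~\cite{PB}. Let $q<r<1$ be the three greatest elements of $H$, and let $b$ be the greatest element of $L\setminus\{1\}$. Put $Y=V\cup\{y_0,z\}$ with two new attributes. Let $A_0$ have degree $r$ on $V\cup\{y_0\}$ and degree $q$ at $z$. Let $\Gamma$ consist of $A_0\Rightarrow\{\gr{r}{z}\}$ and the formulas
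\begin{equation}\label{eq:poset}
  \{\gr{r}{y}\}\Rightarrow\{\gr{b}{y}\}\quad(y\in V\cup\{y_0\}),\qquad
  \{y,\gr{r}{y'}\}\Rightarrow\{y'\}\quad(y'\prec y).
\end{equation}

Elements of $H$ multiply as minimum. So every multiple of one of these formulas by an element of $H$ is trivial or equals the formula itself. The formulas~\eqref{eq:poset} only raise degrees which are already at least $r$. Consequently, every $\mathbf{L}$-set is $q$-closed, and $M$ fails to be $r$-closed iff $A_0\subseteq M$ and $M(z)<r$.

As $H$ is a chain, we have $d=g$ in Theorem~\ref{th:step}. Hence $\mathcal{Q}_0$ is empty and Step~3 has only the option $Z_R=dR$. The only $q$-system is $\emptyset$, so the only $r$-system is $\{A_0\}$. The systems of $\Gamma$ thus correspond to the members of $\Lift(A_0)$, taken with $d=r$ and $e=1$.

We have $r[A_0]\nsubseteq A_0$. An antecedent $B$ in~\eqref{eq:poset} does not include $A_0$. So $[B]$ is computed from~\eqref{eq:poset} alone, and $r[B]=rB\subseteq A_0$. By Lemma~\ref{le:lift}\,(i), $\Lift(A_0)$ consists of the models $X$ of~\eqref{eq:poset} with $rX=A_0$. These are the sets with $X(z)=q$ and all other degrees in $\{b,1\}$ for which $\{y\in V;\ X(y)=1\}$ is a down-set. Their number is twice the number of down-sets.
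\end{proof}

\begin{corollary}\label{cor:dich}
Assume $\mathrm{P}\ne\mathrm{NP}$. For a finite BL-chain with a hedge, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] the hedge is contractive;
\item[(ii)] the systems of a given set of FAIs can be listed with polynomial delay;
\item[(iii)] they can be listed in output-polynomial time;
\item[(iv)] uniqueness of the system can be decided in polynomial time.
\end{enumerate}
For the identity hedge, these conditions hold iff the chain is a G\"odel chain.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:delay}, (i) implies the other conditions. By Theorem~\ref{th:hard}, they all fail if (i) fails. The identity is contractive iff all degrees are idempotent.
\end{proof}

\section{Observations and Comments}\label{sec:comments}

The experiments in~\cite{Vy1} apply the transformation of that paper over the $11$-element BL-chains with the identity hedge. It succeeded in every trial on the \L ukasiewicz chain, and its success rate fell as idempotents were added, with the minimum on the G\"odel chain. For finding all systems, idempotents have the opposite effect. By Corollary~\ref{cor:dich}, the G\"odel chain is the only one of these structures which admits efficient listing, unless $\mathrm{P}=\mathrm{NP}$.

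For contractive hedges, Theorem~\ref{th:delay} delivers the whole output of the graph-based method from any complete set of FAIs, without constructing the graph. For the other hedges on finite BL-chains, Theorem~\ref{th:hard} shows that no improvement of that method can be output-polynomial unless $\mathrm{P}=\mathrm{NP}$, even if it is given a first system along with the table. These are worst-case statements, and we have not made an experimental comparison. We also do not claim that the algorithm lists the systems in order of size.

The positive result holds over all finite residuated lattices, whereas the lower bounds are proved only for BL-chains. The reduction uses the fact that idempotents multiply as minimum. This is what keeps the members of $\mathcal{N}$ fixed in Lemma~\ref{le:systems}. We leave open the complexity of listing for non-contractive hedges on other structures, such as nilpotent minimum chains and direct products of \L ukasiewicz chains.

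{\footnotesize
\begin{thebibliography}{99}

\bibitem{Ba} M.~Babin, \emph{Completeness of canonical closure representations is coNP-complete}, arXiv:2607.18534, 2026.

\bibitem{BCV} R.~Belohlavek, M.~Chlupova, and V.~Vychodil, \emph{Implications from data with fuzzy attributes}, Proc. AISTA, 2004.

\bibitem{BVgraph} R.~Belohlavek and V.~Vychodil, \emph{Computing non-redundant bases of if-then rules from data tables with graded attributes}, Proc. IEEE International Conference on Granular Computing, 2006.

\bibitem{BV} R.~Belohlavek and V.~Vychodil, \emph{Attribute dependencies for data with grades}, arXiv:1402.2071, 2014.

\bibitem{Day} A.~Day, \emph{The lattice theory of functional dependencies and normal decompositions}, Internat. J. Algebra Comput. \textbf{2} (1992), 409--431.

\bibitem{Ga} B.~Ganter, \emph{Two basic algorithms in concept analysis}, Proc. ICFCA 2010, LNCS 5986, Springer, 312--340.

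\bibitem{GD} J.-L.~Guigues and V.~Duquenne, \emph{Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires}, Math. Sci. Humaines \textbf{95} (1986), 5--18.

\bibitem{Haj} P.~H\'ajek, \emph{Basic fuzzy logic and BL-algebras}, Soft Computing \textbf{2} (1998), 124--128.

\bibitem{JYP} D.~S. Johnson, M.~Yannakakis, and C.~H. Papadimitriou, \emph{On generating all maximal independent sets}, Inform. Process. Lett. \textbf{27} (1988), 119--123.

\bibitem{KSS} D.~J. Kavvadias, M.~Sideri, and E.~C. Stavropoulos, \emph{Generating all maximal models of a Boolean expression}, Inform. Process. Lett. \textbf{74} (2000), 157--162.

\bibitem{Ko} J.~Konecny, \emph{LinCbO for data with grades: computing the Duquenne--Guigues basis of a fuzzy formal context}, arXiv:2612.00014, 2026.

\bibitem{KO} S.~O. Kuznetsov and S.~Obiedkov, \emph{Some decision and counting problems of the Duquenne--Guigues basis of implications}, Discrete Appl. Math. \textbf{156} (2008), 1994--2003.

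\bibitem{Mo} F.~Montagna, \emph{Storage operators and multiplicative quantifiers in many-valued logics}, J. Logic Comput. \textbf{14} (2004), 299--322.

\bibitem{PB} J.~S. Provan and M.~O. Ball, \emph{The complexity of counting cuts and of computing the probability that a graph is connected}, SIAM J. Comput. \textbf{12} (1983), 777--788.

\bibitem{St} G.~Stumme, \emph{Attribute exploration with background implications and exceptions}, Data Analysis and Information Systems, Springer, 1996, 457--469.

\bibitem{TIAS} S.~Tsukiyama, M.~Ide, H.~Ariyoshi, and I.~Shirakawa, \emph{A new algorithm for generating all the maximal independent sets}, SIAM J. Comput. \textbf{6} (1977), 505--517.

\bibitem{Va} L.~G. Valiant, \emph{The complexity of enumeration and reliability problems}, SIAM J. Comput. \textbf{8} (1979), 410--421.

\bibitem{Vy1} V.~Vychodil, \emph{On sets of graded attribute implications with witnessed non-redundancy}, arXiv:1505.04677, 2015.

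\bibitem{Vy2} V.~Vychodil, \emph{Computing sets of graded attribute implications with witnessed non-redundancy}, arXiv:1511.01640, 2015.

\end{thebibliography}
}

\end{document}
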